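# Быстрый градиентный метод в задачах стохастической оптимизации с недостоверными градиентами

Claude

*Autonomous unpublished manuscript*

# Fast gradient method in stochastic optimization with unreliable gradients

**Abstract.** We consider smooth convex composite problems in the $\ell_p$ norm. Function values are available, but each stochastic gradient is genuine only with probability $\rho>0$ and is otherwise chosen by an adversary. We determine the dimension-free oracle complexity up to logarithmic factors. For $4/3\le p\le2$, false gradients cost only the calls wasted on them, even when they are the overwhelming majority. For $1<p<4/3$, any fixed positive fraction of false gradients raises the stochastic term from $\epsilon^{-2}$ to $\epsilon^{-p/(2p-2)}$. For $p=1$, order $\sqrt n$ calls are necessary in dimension $n$.

**Keywords:** fast gradient method, composite optimization, stochastic optimization, unreliable oracle, lower bounds

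**UDC** 519.85

## 1. Introduction

Stochastic methods replace the gradient by a cheap random estimate, and their analysis rests on this estimate being unbiased. With smoothness constant $L$, noise level $\sigma$ and a feasible set of radius $R$, accuracy $\epsilon$ takes $O(K+S)$ calls [2], where
$$K=\sqrt{LR^2/\epsilon},\qquad S=\sigma^2R^2/\epsilon^2 .$$
Tyurin [1] studied, in a general norm, an oracle that supplies function values together with stochastic gradients, and used the values to test each mini-batch step. This raises the question of how much trust in the gradients the values can replace.

We suppose that a gradient call returns an unbiased estimate with probability $\rho$, and an arbitrary vector otherwise. Such gradients alone leave an error that does not tend to zero. Values alone require a number of calls that grows with the dimension. For the two together, with $1/p+1/q=1$, we obtain the following total numbers of calls.

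| Setting | Reliability | Complexity |
|---|---|---|
| $4/3\le p\le 2$ | uniformly in $\rho\in(0,1]$ | $\widetilde\Theta\big((K+S)/\rho\big)$ |
| $1<p<4/3$ | fixed $\rho\in(0,1)$ | $\widetilde\Theta(K+S^{q/4})$ |
| $p=1$, $\epsilon\lesssim\sigma R/\sqrt{\ln n}$ | fixed $\rho\in(0,1)$ | $\Omega(\sqrt n)$ |
| $p=2$, sampled two-point values | fixed $\rho\in(0,1)$ | $\widetilde\Theta(K+S^2)$ |

Checking unreliable gradients by values is the subject of probabilistic line search and trust-region theory [3–5], including its accelerated versions [6, 7]. There the estimate must be *accurate* with some probability, and a persistent error limits the attainable precision. In our model a genuine answer has error of order $\sigma$, and a mini-batch of size $m$ is clean only with probability $\rho^m$. Those results therefore do not give an error tending to zero.

Trusted and untrusted information are also combined in semi-verified learning [8, 9] and in Zeno [10]. The closest ideas to our Euclidean step are those of Liu et al. [9], who use trusted gradients on a subspace found from untrusted ones, and of Maheswaranathan et al. [11], who guide finite differences by surrogate gradients. Other borrowed tools are credited where they are used. To our knowledge, the complexities in the table and the threshold $p=4/3$ are new.

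## 2. Mirror method of similar triangles with an unreliable stochastic oracle

Let $1<p\le2$, and put
$$q=\frac p{p-1},\qquad \kappa=q-1,\qquad r=\max\{1,q/4\}.$$
We make the following assumptions.

1. $Q\subset\mathbb R^n$ is closed and convex, $x_0\in Q$, and $\|x-x_0\|_p\le R$ on $Q$.
2. $h$ is a known continuous convex function on $Q$.
3. $f$ is convex on $\mathbb R^n$, and $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$.

The problem is
$$F(x)=f(x)+h(x)\to\min_{x\in Q},$$
and $x_*$ denotes a solution. Increasing $L$ if necessary, we assume $K\ge1$. The notation $\widetilde O$ hides constants depending on $q$ and powers of $\ln(2+K+S+1/\rho)$. It hides no dependence on $n$.

**Definition 1.** An *unreliable $(\rho,\sigma)$-oracle*, $\sigma>0$, accepts two kinds of calls at points $y$ with $\|y-x_0\|_p\le2R$.

- A value call returns $f(y)$.
- A gradient call is *genuine* with probability $\rho$, independently of the past. It then returns a fresh random vector $\nabla f(y;\xi)$ with
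$$\mathbb E\nabla f(y;\xi)=\nabla f(y),\qquad \mathbb E\|\nabla f(y;\xi)-\nabla f(y)\|_q^2\le\sigma^2 .$$
Otherwise an adversary chooses the answer. The adversary knows $f$, the method, the history and all genuine answers in the current mini-batch.

The method is not told which answers are genuine.

Besides corrupted data, this covers sampling from a wrong distribution $P'$ in place of $P$ whenever $dP/dP'\le1/\rho$. The density ratio need not be known.

We use two standard facts [12, 13]. First, $d(x)=\frac\kappa2\|x-x_0\|_p^2$ is 1-strongly convex in $\|\cdot\|_p$. Its Bregman divergence therefore satisfies $V(x,y)\ge\frac12\|x-y\|_p^2$, and $V(x_*,x_0)\le\kappa R^2/2$. Second, martingale differences $X_j$ satisfy
$$\mathbb E\Big\|\sum_jX_j\Big\|_q^2\le\kappa\sum_j\mathbb E\|X_j\|_q^2. \tag{1}$$

Fix $y\in Q$ and write $\mu=\nabla f(y)$. A *measurement* of $\mu$ is a number $\langle\mu,v\rangle$ for a chosen $v$. Values approximate measurements, since
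$$D(v):=\frac{f(y+\tau v)-f(y)}\tau,\qquad |D(v)-\langle\mu,v\rangle|\le\frac{L\tau}2\|v\|_p^2 . \tag{2}$$
We always take $\tau$ small enough for the call to be allowed.

**Definition 2.** An *$(\eta,\gamma)$-recovery* at $y$, $0<\gamma\le1/2$, is a procedure whose output $z$ has the following property. Conditionally on the past, there is an event $\mathcal E$ of probability at least $1-\gamma$ such that $\mathbb E[\|z-\mu\|_q^2\mathbf 1_{\mathcal E}]\le\eta^2$.

In the Euclidean case a recovery is a projection.

**Lemma 1.** For $p=2$ there is an $(\eta,\gamma)$-recovery using $O\big((\sigma^2/\eta^2+\ln(1/\gamma))/\rho\big)$ calls.

*Proof.* Let $t=\lceil2\sigma^2/\eta^2\rceil$ and request $m=\lceil(2t+8\ln(1/\gamma))/\rho\rceil$ gradients. Take an orthonormal basis $(v_l)$ of the span of all answers, and return $z=\sum_lD(v_l)v_l$ with $\tau\le\eta/(L\sqrt m)$.

By Chernoff's inequality, the event $\mathcal E$ that at least $t$ answers are genuine has probability at least $1-\gamma$. On $\mathcal E$ the span contains the mean of the first $t$ genuine answers. Pythagoras' theorem and (2) give
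$$\mathbb E[\|z-\mu\|_2^2\mathbf 1_{\mathcal E}]\le\sigma^2/t+mL^2\tau^2/4\le\eta^2 .\qquad\square$$

For $q>2$ the span still passes close to $\mu$, but a nearby point can no longer be found by a well-bounded linear projection. We need two tools. The first is the selection rule of [14].

**Lemma 2.** Suppose that measurements with $\|v\|_p=1$ have error at most $\zeta$. Among given vectors $z_1,\dots,z_k$, one can use $k-1$ measurements to select $z$ with $\|z-\mu\|_q\le3\min_j\|z_j-\mu\|_q+2\zeta$.

*Proof.* Take the farthest pair $a,b$ of remaining vectors and a unit $v$ with $\langle a-b,v\rangle=\|a-b\|_q$. Measure along $v$, and discard the member of the pair whose inner product with $v$ is farther from the result. Repeat until one vector remains.

If the best vector $a$ is discarded against $b$, then $\|a-b\|_q\le2(\|a-\mu\|_q+\zeta)$. All vectors remaining at that moment lie within $\|a-b\|_q$ of $a$. $\square$

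The second tool is a form of $\ell_2$-sampling [15], made exactly unbiased by Knuth's path weights [16].

**Lemma 3.** For an unknown $w\in\mathbb R^m$, $m\ge2$, $O(\ln^2m)$ exact measurements produce an index $l$, the value $w_l$ and a number $\pi>0$ such that, whenever $w_k\ne0$,
$$\mathbb E\frac{\mathbf 1_{l=k}}\pi=1,\qquad \mathbb E\frac{\mathbf 1_{l=k}}{\pi^2}\le e^2\frac{\|w\|_2^2}{w_k^2}.$$

*Proof.* Place the indices at the leaves of a binary tree of depth $H=\lceil\log_2m\rceil$. For a node $B$, let $w_B$ be the restriction of $w$ to its leaves. Let $X_B$ be the sum of squares of $H+2$ standard Gaussian measurements of $w_B$, independent across nodes. Thus $X_B\sim\|w_B\|_2^2\chi^2_{H+2}$.

Descend from the root, choosing a child $B$ with sibling $B'$ with probability $X_B/(X_B+X_{B'})$. Only nodes on the path and their siblings need to be measured. Let $l$ be the final leaf and $\pi$ the product of the probabilities used, and measure $w_l$. If both sums at the root vanish, return $l=\pi=1$.

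Given all $X_B$, leaf $k$ is reached with probability $\pi_k$, the product along its path. It is almost surely positive if $w_k\neq0$, which proves the first identity. Since $\mathbb E\chi^2_{H+2}=H+2$ and $\mathbb E(1/\chi^2_{H+2})=1/H$, the second expectation is
$$\mathbb E\frac1{\pi_k}=\prod_B\Big(1+\frac{H+2}H\frac{\|w_{B'}\|_2^2}{\|w_B\|_2^2}\Big)\le\Big(1+\frac2H\Big)^H\frac{\|w\|_2^2}{w_k^2},$$
where the product runs along the path to $k$. $\square$

The next lemma is the main step of the upper bound.

**Lemma 4.** Let $g_1,\dots,g_m\in\mathbb R^n$, $m\ge2$, an integer $1\le t\le m$ and $\bar\sigma>0$ be given. Suppose that some unknown set $I$ of $t$ indices satisfies
$$\frac1t\sum_{j\in I}\|g_j-\mu\|_q^2\le\bar\sigma^2,\qquad\Big\|\frac1t\sum_{j\in I}g_j-\mu\Big\|_q\le\frac{\bar\sigma}{\sqrt t}. \tag{3}$$
Then $O(m\ln^2m)$ exact measurements of $\mu$ produce $z$ such that, with probability at least $7/8$,
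$$\|z-\mu\|_q\le452\,\bar\sigma\sqrt{m/t}\;m^{-1/(2r)}.$$

*Proof.* **Normalization.** Lemma 2 selects $c$ among the $g_j$ with $\|c-\mu\|_q\le3\bar\sigma$. Subtract $c$ from $\mu$ and all $g_j$, and divide them by $4\bar\sigma\sqrt{m/t}$. With $\omega=m^{-1/2}$, we now have
$$\sum_{j\in I}\|g_j\|_q^2\le\frac{t^2}m,\qquad\Big\|\frac1t\sum_{j\in I}g_j-\mu\Big\|_q\le\omega .$$
Write $g_j=\|g_j\|_qu_j$ with $\|u_j\|_q=1$, and define $U\theta=\omega\sum_j\theta_ju_j$ for $\theta\in\mathbb R^m$. The vector with entries $\theta_j^*=\mathbf 1_{j\in I}\sqrt m\,\|g_j\|_q/t$ satisfies
$$\|\theta^*\|_2\le1,\qquad\|U\theta^*-\mu\|_q\le\omega .$$

**Change of density.** As is usual for subspaces of $L_q$ (cf. [17]), we reweight the coordinates. Put $s_i=(\frac1m\sum_j|u_{ji}|^q)^{1/q}$. Then $\nu(i)=s_i^q$ is a probability distribution, and every $U\theta$ vanishes outside its support. On the support define
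$$a_i=\frac\omega{s_i}(u_{1i},\dots,u_{mi}),\qquad e_\theta(i)=\langle a_i,\theta\rangle-\frac{\mu_i}{s_i}=\frac{(U\theta-\mu)_i}{s_i}.$$
The power mean inequality gives $\|a_i\|_2\le1$. Also,
$$\|e_{\theta^*}\|_{L_q(\nu)}\le\omega,\qquad\|U(\theta-\theta^*)\|_q=\|e_\theta-e_{\theta^*}\|_{L_q(\nu)}. \tag{4}$$
Any linear functional of $e_\theta$ costs one measurement.

Let $P$ be the orthogonal projector in $L_2(\nu)$ onto the functions $i\mapsto\langle a_i,\theta\rangle$. At most $m$ measurements determine $Pe_0$, and hence the compact convex set
$$\Theta=\{\theta:\ \|\theta\|_2\le1,\ \|Pe_\theta\|_{L_2(\nu)}\le\omega\}.$$
It contains $\theta^*$. Since $e_\theta-Pe_\theta$ does not depend on $\theta$,
$$\|e_\theta\|_{L_2(\nu)}^2\le2\omega^2=2/m\qquad\text{for all }\theta\in\Theta. \tag{5}$$

**An auxiliary convex problem.** Write $[x]=\min\{|x|,1\}$. Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(x)=\operatorname{sign}(x)[x]^{q-1}$. Then $[x]^q\le q\varphi(x)\le|x|^q$. We minimize $\Phi(\theta)=\mathbb E_\nu\varphi(e_\theta)$ over $\Theta$, noting that $\Phi(\theta^*)\le\omega^q/q$.

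To estimate $\nabla\Phi(\theta)$, draw $i_1,\dots,i_m$ independently from $\nu$. Apply Lemma 3 to $w_k=e_\theta(i_k)$ and set
$$G=\frac{\varphi'(w_l)\,a_{i_l}}{m\pi}.$$
Since $\varphi'(0)=0$, we have $\mathbb EG=\nabla\Phi(\theta)$ and
$$\mathbb E\|G\|_2^2\le\frac{e^2}{m^2}\,\mathbb E\sum_{k:\,w_k\ne0}\ \sum_{j=1}^m w_j^2\,\frac{\varphi'(w_k)^2}{w_k^2}.$$
Both $\varphi'(x)^2$ and $\varphi'(x)^2/x^2$ are at most $[x]^{2q-4}$, with $0^0=1$. Use the first bound for $j=k$. For $j\ne k$, use the second bound, independence and (5). This gives
$$\mathbb E\|G\|_2^2\le3e^2\omega^2\,\mathbb E_\nu[e_\theta]^{2q-4}.$$

The threshold comes from comparing the exponents $2q-4$ and $q$. With $\bar q=\min\{q,4\}=q/r$,
$$[x]^{2q-4}\le\omega^{\bar q-4}\big([x]^q+\omega^q\big).$$
For $q\ge4$ this follows from $[x]\le1$. For $q<4$, consider $[x]\ge\omega$ and $[x]<\omega$ separately. Therefore
$$\mathbb E\|G\|_2^2\le B\big(q\Phi(\theta)+\omega^q\big),\qquad B=23\,\omega^{\bar q-2}.$$

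**Solving it.** From any point of $\Theta$, make $m$ projected stochastic gradient steps of size $1/(qB)$. With $d_k=\mathbb E\|\theta_k-\theta^*\|_2^2$, expanding the square gives
$$qB(d_{k+1}-d_k)\le-2\,\mathbb E\Phi(\theta_k)+2\Phi(\theta^*)+\mathbb E\Phi(\theta_k)+\omega^q/q.$$
Sum over $k=0,\dots,m-1$ and use $d_0\le4$. The average $\bar\theta$ of these iterates satisfies
$$q\,\mathbb E\Phi(\bar\theta)\le4q^2B/m+3\omega^q\le(92q^2+3)\,\omega^{\bar q}.$$
Since $8(92q^2+3)\le55^q$, Markov's inequality gives $(q\Phi(\bar\theta))^{1/q}\le55\,\omega^{1/r}$ with probability at least $7/8$.

Finally, $|e_{\bar\theta}-e_{\theta^*}|\le2$ pointwise, so $|e_{\bar\theta}-e_{\theta^*}|\le2[e_{\bar\theta}]+2[e_{\theta^*}]$. By (4),
$$\|U\bar\theta-\mu\|_q\le2(q\Phi(\bar\theta))^{1/q}+3\omega\le113\,\omega^{1/r}.$$
Undoing the normalization proves the lemma. $\square$

**Lemma 5.** For every $q\ge2$ there is an $(\eta,\gamma)$-recovery using $O(m\ln^2m\,\ln(1/\gamma))$ calls, where, for an absolute constant $C$,
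$$m\le\frac{17}\rho+\Big(\frac{C\kappa\sigma^2}{\rho\eta^2}\Big)^r .$$

*Proof.* We first describe one trial. Request $m=\lceil16t/\rho\rceil$ gradients, with $t$ chosen below. By Chebyshev's inequality, fewer than $t$ are genuine with probability at most $16/225$. Let $I$ index the first $t$ genuine answers. By (1) and Markov's inequality, with probability at least $4/5$ this set exists and
$$\frac1t\sum_{I}\|g_j-\mu\|_q^2\le16\sigma^2,\qquad\Big\|\frac1t\sum_Ig_j-\mu\Big\|_q\le4\sigma\sqrt{\kappa/t}.$$
Fix such a batch. We run Lemma 4 with $\bar\sigma=5\sigma\sqrt\kappa$, returning $0$ if $\Theta$ is empty.

Its exact measurements, at most $k$ in number, must be replaced by values. By Gram–Schmidt we may assume that their directions are Euclidean-orthonormal. Answer the measurement along $v$ by $D(v)$ plus fresh $N(0,b^2)$ noise, where
$$b=\frac\sigma{4\sqrt{nt}},\qquad\tau\le\frac b{4Ln\sqrt k}.$$
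Since $\|v\|_p^2\le n$, the error in (2) is at most $b/(8\sqrt k)$.

Compare this with exact measurements of $\mu'=\mu+bZ$, where $Z\sim N(0,I_n)$. Given the past, such a measurement has law $N(\langle\mu,v\rangle,b^2)$. By the chain rule for relative entropy and Pinsker's inequality, the two transcripts are within $1/16$ in total variation.

With probability at least $15/16$ we have $\|\mu'-\mu\|_q\le\sigma/\sqrt t$, and then $\mu'$ satisfies (3). Using $m/t\le17/\rho$, we find that a trial returns $z$ with
$$\|z-\mu\|_q\le10^4\sigma\sqrt{\kappa/\rho}\;m^{-1/(2r)}$$
with probability at least $\frac45(1-\frac1{16}-\frac1{16}-\frac18)>\frac12$.

Choose the least $t\ge1$ that makes this bound at most $\eta/4$. Make $\lceil\log_2(1/\gamma)\rceil$ trials and apply Lemma 2 to their outputs, using (2) with $\zeta\le\eta/8$. The selected vector is within $\eta$ of $\mu$ with probability at least $1-\gamma$. $\square$

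A recovery can have a bias as large as its error. Demanding error $\epsilon/R$ at every step would cost order $KS$ even for $p=2$. We avoid this product by randomized multilevel debiasing [18], used in optimization for example in [19]. The outer iteration is the method of similar triangles, as in [1].

> **Mirror method of similar triangles with an unreliable oracle**
>
> **Given:** $x_0,\epsilon,R,L,\sigma,\rho$. Set
> $$N=\lceil12\sqrt\kappa K\rceil,\quad\bar L=\frac{\epsilon N^2}{144\kappa R^2},\quad J=\lceil\log_2N\rceil,\quad\eta=\frac{\epsilon}{50\kappa R}\sqrt{\frac N{J+1}},\quad\gamma=\frac1{24N}.$$
>
> **Step 0:** $u_0=x_0$, $A_0=0$.
>
> **Step $k+1$**, for $k=0,\dots,N-1$:
> $$\alpha_{k+1}=\frac{k+1}{4\bar L},\qquad A_{k+1}=A_k+\alpha_{k+1},\qquad y_{k+1}=\frac{\alpha_{k+1}u_k+A_kx_k}{A_{k+1}}.$$
> For $j=0,1,\dots$, compute $z_j$ by an $(\eta2^{-j/2},\gamma)$-recovery at $y_{k+1}$. Stop if $j=J$, and otherwise toss a fresh fair coin to decide whether to continue. With $T$ the last index, set
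> $$\widetilde g_{k+1}=z_0+\sum_{j=1}^T2^j(z_j-z_{j-1}),$$
> $$u_{k+1}=\arg\min_{x\in Q}\big\{V(x,u_k)+\alpha_{k+1}(\langle\widetilde g_{k+1},x\rangle+h(x))\big\},$$
> $$x_{k+1}=\frac{\alpha_{k+1}u_{k+1}+A_kx_k}{A_{k+1}}.$$

For the analysis, define the *ideal run* by replacing the output of a recovery with the true gradient whenever its event $\mathcal E$ fails. The expected number of recoveries is at most $2N$. Hence the real and ideal runs coincide with probability at least $1-2N\gamma=11/12$. Put $\Delta_{k+1}=\widetilde g_{k+1}-\nabla f(y_{k+1})$.

**Lemma 6.** In the ideal run, conditionally on the first $k$ steps,
$$\|\mathbb E\Delta_{k+1}\|_q\le\eta2^{-J/2},\qquad\mathbb E\|\Delta_{k+1}\|_q^2\le2\kappa(J+1)\eta^2 .$$

*Proof.* Let $\chi_j=\mathbf 1_{T\ge j}$. Let $b_j=z_j-\nabla f(y_{k+1})$ for $j\le T$, and $b_j=0$ otherwise. Summation by parts gives
$$\Delta_{k+1}=\sum_{j<J}2^j(\chi_j-2\chi_{j+1})b_j+2^J\chi_Jb_J .$$
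On $\{T\ge j\}$, the factor $\chi_j-2\chi_{j+1}$ is a fair sign drawn after $z_j$. So the first $J$ terms are martingale differences, whatever the adversary does. Each of the $J+1$ terms has mean squared norm at most $4^j\cdot2^{-j}\cdot\eta^22^{-j}=\eta^2$. The last has mean norm at most $\eta2^{-J/2}$. Now apply (1). $\square$

**Lemma 7.** For every $k$,
$$\begin{aligned}A_{k+1}F(x_{k+1})-A_kF(x_k)\le{}&\alpha_{k+1}F(x_*)+V(x_*,u_k)-V(x_*,u_{k+1})\\&+\alpha_{k+1}\langle\Delta_{k+1},x_*-u_k\rangle+\alpha_{k+1}^2\|\Delta_{k+1}\|_q^2 .\end{aligned}$$

*Proof.* Drop the index $k+1$ from $\alpha,y,\Delta$, and let $\ell(x)=f(y)+\langle\nabla f(y),x-y\rangle+h(x)\le F(x)$. We have $x_{k+1}-y=\alpha(u_{k+1}-u_k)/A_{k+1}$. Also $2L\alpha^2\le A_{k+1}$, since $\bar L\ge L$. Smoothness and convexity give
$$A_{k+1}F(x_{k+1})\le A_kF(x_k)+\alpha\ell(u_{k+1})+\tfrac14\|u_{k+1}-u_k\|_p^2 .$$
The three-point inequality for the minimizer $u_{k+1}$ [1, Lemma 4] reads
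$$\alpha\ell(u_{k+1})+V(u_{k+1},u_k)\le\alpha\ell(x_*)+V(x_*,u_k)-V(x_*,u_{k+1})+\alpha\langle\Delta,x_*-u_{k+1}\rangle .$$
Combine them, using $V(u_{k+1},u_k)\ge\frac12\|u_{k+1}-u_k\|_p^2$ and $\alpha\langle\Delta,u_k-u_{k+1}\rangle\le\alpha^2\|\Delta\|_q^2+\frac14\|u_{k+1}-u_k\|_p^2$. $\square$

**Theorem 1.** For every unreliable $(\rho,\sigma)$-oracle, $F(x_N)-F(x_*)\le\epsilon$ with probability at least $5/6$.

*Proof.* Sum Lemma 7 in the ideal run and apply Lemma 6. Use $\|x_*-u_k\|_p\le2R$, $\sum_k\alpha_k^2\le\alpha_NA_N$ and $J\ge4$:
$$\mathbb EF(x_N)-F(x_*)\le\frac{\kappa R^2}{2A_N}+2R\eta2^{-J/2}+2\kappa(J+1)\eta^2\alpha_N\le\frac\epsilon{36}+\frac\epsilon{50}+\frac{72\epsilon}{2500}<\frac\epsilon{12}.$$
By Markov's inequality the ideal run fails with probability at most $1/12$. It differs from the real run with probability at most $1/12$. $\square$

**Corollary 1.** An $\epsilon$-solution is obtained with probability at least $3/4$ using at most $M$ calls of both kinds, where
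$$M=\widetilde O\Big(\frac K\rho+\Big(\frac S\rho\Big)^{\max\{1,q/4\}}\Big).$$
For $p=2$ one can take $M=O\big((K\ln(2K)+S\ln^2(2K))/\rho\big)$. Probability $1-\beta$ is reached with $(M+1)\lceil\log_4(1/\beta)\rceil$ calls.

*Proof.* If a level-$j$ recovery costs at most $c_j$, the expected total is at most $N\sum_{j\le J}2^{-j}c_j$. We have $\sigma^2/\eta^2=2500\kappa^2(J+1)S/N$. For $p=2$, Lemma 1 gives the stated bound.

In general, Lemma 5 gives $c_j=\widetilde O\big(1/\rho+(2^jS/(N\rho))^r\big)$. Since $2^j\le2N$,
$$N2^{-j}\Big(\frac{2^jS}{N\rho}\Big)^r\le2^{r-1}\Big(\frac S\rho\Big)^r .$$
Stopping at twelve times the bound on the expected cost adds at most $1/12$ to the failure probability. For the last claim, repeat the method and keep the point with the least value of $F$. $\square$

**Remark 1.** The constants $L,\sigma,\rho$ need not be known. At stage $i$, run the method for all guesses of $K,S,1/\rho$ in $\{1,2,4,\dots\}$ whose budget is at most $2^i$, and keep the best point. There are $O(i^3)$ such guesses, and overestimates are valid parameters. The record therefore becomes an $\epsilon$-solution, with probability at least $3/4$, within the same $\widetilde O$ bound.

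## 3. Lower bounds on the number of oracle calls

Here $h=0$, $x_0=0$, and $Q$ is the $\ell_p$ ball of radius $R$. We consider arbitrary randomized methods that make at most $M$ calls and return an $\epsilon$-solution $\hat x\in Q$ with probability at least $3/4$ on every instance. It suffices to construct a random instance on which the success probability is smaller.

The first bound combines a smoothed maximum [20], random hidden directions [21] and rarely informative answers [22].

**Theorem 2.** Let $1<p\le2$, $0<\rho\le1$ and $K\ge60$. In sufficiently large dimension, $M\ge c(K+S)/\rho$ for an absolute constant $c>0$.

*Proof.* We first work in Euclidean $\mathbb R^d$. Put $T=\lfloor K/60\rfloor$, $\delta=R/(20T^{3/2})$, $G=L\delta/16$, and
$$\psi_0(w)=G\max_{i\le T}(w_i-i\delta),\qquad\psi(w)=\min_{w'}\Big\{\psi_0(w')+\frac{2G}\delta\|w-w'\|_2^2\Big\}.$$
The function $\psi$ is convex, $G$-Lipschitz and $L/4$-smooth, and $\psi_0-G\delta/8\le\psi\le\psi_0$. Its gradient at $w$ is a subgradient of $\psi_0$ at a point within $\delta/4$ of $w$. Consequently,
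$$|w_i|\le\delta/8\ \text{ for all }i\ge k\quad\Longrightarrow\quad\partial_i\psi(w)=0\ \text{ for all }i>k. \tag{6}$$

Let $W$ have independent columns $v_1,\dots,v_T\sim N(0,I_d/d)$, and let $f(x)=\psi(W^\top x)$. With probability tending to one as $d\to\infty$, we have $\|W\|\le2$, and the point $x^\circ=-\frac R{4\sqrt T}\sum_iv_i$ satisfies
$$\|x^\circ\|_2\le R/2,\qquad f(x^\circ)\le-GR/(5\sqrt T).$$
A genuine answer equals $\nabla f(y)/b$ with probability $b=4G^2/(4G^2+\sigma^2)$, in which case we call it informative. All other answers are zero. When $\|W\|\le2$, the function and the oracle are admissible.

Consider a modified game. Each query $x$ discloses $W^\top x$. The $k$-th informative call also discloses $v_k$, and its answer uses only the first $k$ partial derivatives of $\psi$. All answers are then functions of the disclosed data.

Until $v_i$ is disclosed, its inner products with the successive Gram–Schmidt directions of the queries and the output are independent $N(0,1/d)$ variables. Queries have norm at most $2R$. So, with probability tending to one, $|\langle v_i,x\rangle|\le\delta/8$ for every $i$ and every point $x$ chosen before $v_i$ is disclosed. By (6), the modified and true games then agree.

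If $M\le T/(2\rho b)$, there are fewer than $T$ informative calls with probability at least $1/2$. Then $v_T$ remains hidden and $f(\hat x)\ge-2GT\delta$. Thus, with probability at least $1/2-o(1)$,
$$f(\hat x)-f(x^\circ)\ge\frac{GR}{10\sqrt T}=\frac{LR^2}{3200T^2}>\epsilon .$$
Since $T\ge K/120$, we have $T/b=T+T\sigma^2/(4G^2)\ge c(K+S)$.

For $p<2$, Dvoretzky's theorem gives, for large $n$, a linear map $E:\mathbb R^d\to\mathbb R^n$ with $\frac12\|w\|_2\le\|Ew\|_q\le\|w\|_2$. Use the objective $f(E^\top x)$ and multiply gradient answers by $E$. Neither $L$ nor $\sigma$ increases. By duality, $E^\top Q$ lies between the Euclidean balls of radii $R/2$ and $R$, so the same argument applies. $\square$

In the remaining bounds the false answers erase information. For $\rho<1$, let $\lambda=\min\{1,1/\rho-1\}$. For a Euclidean unit vector $\theta$, consider the two densities
$$1+\lambda\operatorname{sign}\langle\theta,\xi\rangle,\qquad1-\frac{\rho\lambda}{1-\rho}\operatorname{sign}\langle\theta,\xi\rangle \tag{7}$$
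relative to $N(0,s^2I_n)$. The first has mean $a\theta$, where $a=\lambda s\sqrt{2/\pi}$. Their mixture with weights $\rho$ and $1-\rho$ is exactly $N(0,s^2I_n)$. Taking $n=1$ and $\theta=\pm1$ shows that gradient calls alone leave an error of order $\lambda\sigma R$.

**Theorem 3.** Let $0<\rho<1$.

(a) If $1<p<4/3$ and $S\ge S_0(q,\rho)$, then in a suitable dimension $M\ge c_q(\lambda^2S)^{q/4}$.

(b) If $p=1$, $n\ge n_0(\rho)$ and $\epsilon\le c\lambda\sigma R/\sqrt{\ln n}$, then $M\ge\sqrt n/10$.

Both bounds hold for linear objectives.

*Proof.* (a) Set
$$n=\Big\lfloor\Big(\frac{\lambda\sqrt S}{11\sqrt q}\Big)^q\Big\rfloor,\qquad s=\frac\sigma{2\sqrt q\,n^{1/q}},\qquad M=\lfloor\sqrt n/10\rfloor .$$
Then $aR\ge4\epsilon$. We show that $M$ calls do not suffice.

Draw $w\sim N(0,\frac{s^2}MI_n)$ and an independent uniform index $i$. Let $f(x)=\langle w+ae_i,x\rangle$, where $e_i$ is a coordinate vector. Genuine and false answers are $w+\xi$, with $\xi$ drawn from the respective densities (7) for $\theta=e_i$. Genuine answers are unbiased, and their root mean square error in $\ell_q$ is at most $s\sqrt q\,n^{1/q}+a\le\sigma$.

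The observed gradients are independent $N(w,s^2I_n)$ vectors, regardless of $i$ and the query points. Give the method $M$ of them in advance. Conditionally on them, $w\sim N(\hat w,\frac{s^2}{2M}I_n)$ for a known $\hat w$, and $i$ is still uniform and independent of $w$.

What remains is an adaptive sensing problem (cf. [23]). Value calls are linear measurements, and we may take their directions $v_1,\dots,v_M$ to be orthonormal. Given $i$ and the past, the $k$-th answer has law
$$N\big(\langle\hat w,v_k\rangle+av_{k,i},\ s^2/(2M)\big).$$
Let $P_i$ be the law of the transcript, and let $P_0$ be its law when the term $av_{k,i}$ is removed. The chain rule gives
$$\frac1n\sum_i\mathrm{KL}(P_0\|P_i)=\frac{Ma^2}{ns^2}\,\mathbb E_0\sum_{k,i}v_{k,i}^2\le\frac{M^2}n\le\frac1{100}.$$
At most four coordinates of a point of $Q$ are $\le-R/2$. By Pinsker's inequality,
$$\mathbb P(\hat x_i\le-R/2)\le4/n+1/10 .$$

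On the other hand, $\mathbb E\|w\|_q/a=O(\sqrt q\,n^{1/q-1/4}/\lambda)$, which tends to zero because $q>4$. So $\|w\|_q\le a/8$ with probability tending to one. On this event,
$$\min_Qf\le-7aR/8,\qquad f(\hat x)\ge a\hat x_i-aR/8,$$
and every $\epsilon$-solution has $\hat x_i\le-R/2$. The success probability is therefore at most $1/10+o(1)$.

(b) Use the same construction with $s=\sigma/(C\sqrt{\ln n})$ for a large absolute constant $C$. The oracle is admissible in $\ell_\infty$, and $aR\ge4\epsilon$ if $c$ is small enough. Also $\mathbb E\|w\|_\infty/a=O(\sqrt{\ln n/M}/\lambda)\to0$. The rest of the proof is unchanged. $\square$

The last remark of [1] suggests that replacing values by sampled values should change the estimates little. With unreliable gradients, this replacement squares the stochastic term.

**Theorem 4.** Let $p=2$. Suppose that a value call returns $f(x,\xi)$ and $f(x',\xi)$ at two chosen points, for one fresh uncorrupted $\xi$. Assume that $\mathbb Ef(\cdot,\xi)=f$, that each $f(\cdot,\xi)$ is $L$-smooth, and that $\nabla f(x,\xi)$ is unbiased with variance at most $\sigma^2$. Then $\widetilde O((K+S^2)/\rho)$ calls suffice for success probability $3/4$. If $\rho<1$ and $\lambda^2S\ge26$, then $\Omega(\lambda^4S^2)$ calls are necessary. Theorem 2 also remains valid.

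*Proof.* In Lemma 1 take $t=\lceil6\sigma^2/\eta^2\rceil$, and estimate each coefficient by averaging $t$ sampled finite differences. The variances of $\langle\nabla f(y,\xi),v_l\rangle$ sum to at most $\sigma^2$. The squared error in Definition 2 is therefore at most $3\sigma^2/t+mL^2\tau^2/2\le\eta^2$.

This recovery costs $O(mt)$ calls. Theorem 1 uses values only inside recoveries, and the summation in Corollary 1, now with exponent 2, gives the upper bound.

For the lower bound, take $n=\lfloor\lambda^2S/26\rfloor$ and $s=\sigma/\sqrt n$, so that $aR\ge4\epsilon$. Draw $\theta$ uniformly from $\{\pm n^{-1/2}\}^n$. Gradient answers follow (7) and carry no information. Values are $f(x,\xi)=\langle a\theta+\xi,x\rangle$ with $\xi\sim N(0,s^2I_n)$.

We now argue as in [24]. A value call reveals at most the projection of $a\theta+\xi$ onto a chosen plane, with projector $\Pi_k$. If $\theta^{(i)}$ is $\theta$ with its $i$-th sign reversed, then
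$$\frac1n\sum_i\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})\le\frac{2a^2}{n^2s^2}\,\mathbb E_\theta\sum_{k,i}\|\Pi_ke_i\|_2^2\le\frac{4M}{n^2}.$$

Let $\hat\theta$ be the posterior mean. The number $\sqrt n\,\mathbb E|\hat\theta_i|$ is the total variation distance between the transcript laws given the two signs of $\theta_i$. Convexity of total variation, Pinsker's inequality and $|\hat\theta_i|\le n^{-1/2}$ give $\mathbb E\|\hat\theta\|_2^2\le\sqrt{2M}/n$.

If $M\le n^2/512$, it follows that $-\mathbb E\langle\theta,\hat x\rangle\le R/4$. But an $\epsilon$-solution has $-\langle\theta,\hat x\rangle\ge3R/4$. Success probability $3/4$ would make the expectation at least $9R/16-R/4>R/4$, a contradiction.

Exact values are a special case of sampled values, so Theorem 2 still applies. $\square$

## 4. Conclusion

Corollary 1 and Theorems 2 and 3 show that, for fixed $\rho\in(0,1)$ and small $\epsilon$, the dimension-free complexity is
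$$\widetilde\Theta\left(\sqrt{\frac{LR^2}\epsilon}+\Big(\frac{\sigma R}\epsilon\Big)^{\max\{2,\;q/2\}}\right).$$
Thus, for $1<p\le2$, function values make up for false gradients exactly when $p\ge4/3$. In that range the factor $1/\rho$ is also optimal. We have not determined the logarithmic factors, the dependence on $\rho$ for $p<4/3$, or a matching upper bound for $p=1$. The model also excludes an adversary who deletes genuine answers after seeing them.
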